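# Maximum Likelihood Is Minimax Rate-Optimal for the Entropy of Unrestricted Ising and Fixed-Order Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over all distributions on $S$ symbols, the maximum likelihood estimator (MLE) of Shannon entropy needs $n\gg S$ samples, whereas $n\gg S/\ln S$ suffice for the best estimators. We show that this gain disappears in standard maximum entropy models. Fix $k\ge2$, and consider all distributions on $m$ binary variables whose interactions have order at most $k$ and arbitrary strength. The case $k=2$ is the Ising model on the complete graph. With $d\asymp m^k$ parameters and $n\ge d$ samples, the minimax squared error risk is of order $(d\ln d/n)^2+m^2/n$, with constants depending only on $k$, and the MLE attains it. Consistent estimation thus requires $n\gg d\ln d$, a logarithmic factor *more* than suffices to learn the whole distribution in total variation.

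We also study general log-linear models with $d$ parameters on $S$ symbols, for $n\ge d$. The largest risk of the MLE over all such models is of order $(d\ln(eS/d)/n)^2+(\ln S)^2/n$. In one such model, no estimator improves on the corresponding root mean squared error by more than a factor of order $\ln S/\ln(eS/d)$. This determines the minimax rate of the least favorable model when $d\le S^{1-\epsilon}$ for fixed $\epsilon>0$, and recovers the known rate when $d\asymp S$.

## I. Introduction

Estimates of the Shannon entropy
$$H(P)=\sum_{i=1}^S-p_i\ln p_i$$
are used throughout information theory, statistics, physics and neuroscience. Given $n$ independent samples from $P$, the usual estimate is the entropy of the maximum likelihood fit.

When nothing is known about $P$, this rule is well understood. Building on Paninski [1], Jiao, Venkat, Han, and Weissman [2] proved that its worst case squared error is of order $S^2/n^2+(\ln S)^2/n$ for $n\gtrsim S$. Valiant and Valiant [3] showed that the sample complexity is only $S/\ln S$, and the minimax rate was found in [4], [5]. As far as bias is concerned, the best estimator with $n$ samples acts like the MLE with $n\ln n$ samples. This is called *effective sample size enlargement*. Logarithmic gains have since been established under entropy constraints [6], for Markov chains [7], and for smooth densities [8].

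For many alphabets, $S/\ln S$ samples are still out of reach. The joint activity of $m$ neurons takes $2^m$ values. A common remedy is to fit a maximum entropy model, such as the Ising model, and report its entropy [9]. For a fixed, correctly specified model with $d$ parameters, the bias of this estimate is asymptotically $-d/(2n)$ [10]. One lesson of [2] is that such expansions need not hold uniformly in $P$.

This raises two questions. What is the worst case risk of the MLE in a structured model? Can it again be improved by a logarithmic factor? The unrestricted case suggests sample complexities $d$ for the MLE and $d/\ln d$ for the best estimator.

Our main contribution is to show that, for binary interaction models of any fixed order $k\ge2$ with no bound on the interaction strengths, both sample complexities are $d\ln d$. We determine the minimax risk for every $n\ge d$. No bias correction, polynomial approximation or prior improves the worst case risk of the MLE by more than a constant factor. By comparison, $n\gg d$ samples suffice to learn any $d$-parameter log-linear model in total variation [11, Ch. 8], [12].

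A second contribution extends the entropy risk formula of [2] to the worst log-linear model with any given number of parameters. We also bound the enlargement that can be guaranteed over this class.

Several earlier results are related to our upper bounds. Agrawal [13] bounded the multinomial likelihood ratio uniformly in $n$ and $P$. Chardon, Pathak, and Zhivotovskiy [14] showed that, outside the lowest dimensions, the worst case likelihood ratio in logistic regression is of order $d\ln(en/d)$. Mourtada [15] found a similar logarithm in the estimation of sparse distributions under relative entropy. Those results do not say whether the entropy, a single number, can be estimated more accurately. Our main work lies in the lower bounds, whose ingredients are credited in Section IV.

Section II fixes notation and Section III states the results. Section IV explains the ideas, and Sections V and VI prove the upper and lower bounds. The remaining lemmas are proved in the appendices.

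## II. Preliminaries

Let $V\subset\mathbb R^S$ be a linear space that contains the constants. The *log-linear model* $\mathcal E(V)$ is the closure of the set of positive distributions $P$ with $\ln P\in V$. It has $\dim V-1$ parameters. For $1\le d<S$, let $\mathcal V_{S,d}$ be the set of all such $V$ with at most $d$ parameters.

On the alphabet $\{0,1\}^m$, let $V_{m,k}$ be the space of polynomials of degree at most $k$. Then $\mathcal E(V_{m,k})$ is the *interaction model of order $k$*. It has $\sum_{j=1}^k\binom mj$ parameters.

We observe i.i.d. samples $Z_1,\dots,Z_n$ from $P\in\mathcal E(V)$, and $X_i$ denotes the count of symbol $i$. The likelihood has a unique maximizer $\hat P$ in $\mathcal E(V)$. It is the distribution of largest entropy satisfying
$$\sum_i\hat p_iv_i=\frac1n\sum_iX_iv_i\qquad\text{for all }v\in V;\tag{1}$$
see [16, Sec. 3]. The MLE of the entropy is $H(\hat P)$, which is the empirical entropy when $V=\mathbb R^S$. Define
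$$R^{\rm ML}(V,n)=\sup_{P\in\mathcal E(V)}\mathbb E_P\big(H(\hat P)-H(P)\big)^2,$$
$$R^*(V,n)=\inf_{\hat H}\sup_{P\in\mathcal E(V)}\mathbb E_P\big(\hat H-H(P)\big)^2.$$
The risk of an estimator is continuous in $P$. Both suprema are therefore unchanged if $P$ is required to be positive.

We often join small models into a large one. Let $\mathcal E(V_0)$ be a model on an alphabet $\mathcal X$ of size $S_0\ge2$. Take $B$ disjoint copies of $\mathcal X$, called *blocks*, and let $U$ be uniform on a further nonempty set. Write $\mathcal F_B(V_0)$ for the family of all mixtures
$$\eta_0U+\sum_{b=1}^B\eta_bQ_b,\qquad Q_b\in\mathcal E(V_0)\text{ placed on block }b.$$
This family lies in a log-linear model with $B\dim V_0$ parameters, namely that of the functions which belong to $V_0$ on each block and are constant elsewhere.

*Notation:* $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, unless a subscript indicates a dependence. We write $a\gg b$ if $a/b\to\infty$. Total variation distance is $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. For a prior $\pi$ on distributions, $\pi^{(j)}=\int Q^{\otimes j}\,d\pi(Q)$ is the law of $j$ samples.

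## III. Main results

### A. Ising and higher-order interaction models

**Theorem 1.** *Fix $k\ge2$. Let $m\ge k$ and $d=\sum_{j=1}^k\binom mj$. For every $n\ge d$,*
$$R^*(V_{m,k},n)\ \asymp_k\ R^{\rm ML}(V_{m,k},n)\ \asymp_k\ \frac{d^2\ln^2d}{n^2}+\frac{m^2}{n}.$$

Since $R^*$ is nonincreasing in $n$, we obtain the sample complexity.

**Corollary 1.** *Fix $k\ge2$ and let $m\to\infty$. The minimax risk over $\mathcal E(V_{m,k})$ vanishes if and only if $n\gg m^k\ln m$. In that case the worst case risk of the MLE also vanishes.*

For the Ising model, the entropy thus needs $n\gg m^2\ln m$ samples, although $n\gg m^2$ suffice to learn the distribution in total variation. The hard distributions have strong interactions. We make no claim about high temperature subclasses, or about the cost of computing the MLE.

### B. General log-linear models

**Theorem 2 (Upper bounds).** *Let $V\in\mathcal V_{S,d}$ and $n\ge1$.*

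1. *We have*
$$R^{\rm ML}(V,n)\lesssim\frac{d^2\ln^2(eS/d)}{n^2}+\frac{\ln^2S}{n}.$$
2. *If $V$ is spanned by the constants and $d$ functions with values in $\{0,1\}$, then also*
$$R^{\rm ML}(V,n)\lesssim\frac{d^2\ln^2(ed)}{n^2}+\frac{\ln^2S}{n}.$$

**Theorem 3 (Lower bounds).** *Let $1\le d<S$.*

1. *For every $n\ge d$,*
$$\sup_{V\in\mathcal V_{S,d}}R^{\rm ML}(V,n)\gtrsim\frac{d^2\ln^2(eS/d)}{n^2}+\frac{\ln^2S}{n}.$$
2. *There is a single $V\in\mathcal V_{S,d}$ such that, for every $n\ge d$,*
$$R^*(V,n)\gtrsim\left(\frac{\ln(eS/d)}{\ln S}\right)^2\frac{d^2\ln^2(eS/d)}{n^2}+\frac{\ln^2S}{n}.$$

The first parts of the two theorems match. At $d=S-1$ they give the entropy risk formula of [2]. The second part of Theorem 3 limits the worst case enlargement to a factor of order $\ln S/\ln(eS/d)$. When $d\asymp S$, the estimators of [4], [5] attain this factor. When the model is polynomially smaller than the simplex, the factor is bounded.

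**Corollary 2.** *Fix $0<\epsilon<1$. If $1\le d\le S^{1-\epsilon}$, $S\ge 2$ and $n\ge d$, then*
$$\sup_{V\in\mathcal V_{S,d}}R^*(V,n)\ \asymp_\epsilon\ \sup_{V\in\mathcal V_{S,d}}R^{\rm ML}(V,n)\ \asymp_\epsilon\ \frac{d^2\ln^2S}{n^2}+\frac{\ln^2S}{n}.$$

We do not determine the minimax rate in the remaining range, where $S/d\to\infty$ and $S=d^{1+o(1)}$.

**Table I.** The first term of the risk, for $n\ge d$. In each case the second term is $(\ln S)^2/n$.

| Model | Minimax | MLE |
|---|---|---|
| All distributions, $d=S-1$ ([2], [4], [5]) | $\left(\frac{d}{n\ln S}\right)^2$ | $\left(\frac dn\right)^2$ |
| Binary interactions of fixed order $k\ge2$ (Theorem 1) | $\left(\frac{d\ln d}{n}\right)^2$ | $\left(\frac{d\ln d}{n}\right)^2$ |
| Least favorable model with $d\le S^{1-\epsilon}$ (Corollary 2) | $\left(\frac{d\ln S}{n}\right)^2$ | $\left(\frac{d\ln S}{n}\right)^2$ |

## IV. Fundamental ideas of our analysis

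### A. Bias and variance

The bias of the MLE is governed by the log-likelihood ratio
$$W=\max_{Q\in\mathcal E(V)}\sum_{j=1}^n\ln\frac{Q(Z_j)}{P(Z_j)}\ \ge0.$$

**Lemma 1.** *For $P\in\mathcal E(V)$, the bias of $H(\hat P)$ is $-\mathbb EW/n$, and*
$$\mathbb E\big(H(\hat P)-H(P)\big)^2\le\frac{2\,\mathbb EW^2}{n^2}+\frac{2(1+\ln S)^2}{n}.$$

*Proof.* The support of $\hat P$ contains the sample. On this support $\ln\hat P$ agrees with some $v\in V$, because the restriction of $V$ to it is a closed set. By (1),
$$H(\hat P)=-\frac1n\sum_j\ln\hat P(Z_j)=-\frac1n\sum_j\ln P(Z_j)-\frac Wn.$$
The average on the right has mean $H(P)$. Its variance is at most $n^{-1}\sum_ip_i(1-\ln p_i)^2\le(1+\ln S)^2/n$, since $x(1-\ln x)^2$ is concave on $[0,1]$. ∎

### B. A small model whose entropy is hidden

A polynomial regression with $J$ coefficients interpolates $J$ observations. These observations therefore say almost nothing about a small noise level, whose logarithm enters the entropy. A similar obstruction is known for Gaussian log-determinants when the dimension exceeds the sample size [17].

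Nearly coincident design points do reveal the noise, and among many blocks such coincidences will occur. We cancel their effect exactly, using the signed form of de Finetti's theorem [18] and the neighborliness of the moment curve [19].

**Lemma 2.** *Let $J\ge1$ and $M\ge e^{8J}$ be integers. There are an alphabet $\mathcal X$ of size $S_0=2M^7$, a map $f:\mathcal X\to[-1,1]^{5J-1}$, and priors $\pi_+,\pi_-$ on $\mathcal E(V_0)$, where $V_0=\operatorname{span}(1,f_1,\dots,f_{5J-1})$, with the following properties.*

*(a) $\pi_+^{(J)}=\pi_-^{(J)}$.*

*(b) $\int H\,d\pi_+-\int H\,d\pi_-\ge\frac1{20}\ln S_0$.*

*(c) Let $0<\varepsilon<1$. Under either prior, with probability at least $1-\varepsilon$, the random distribution is within total variation $\varepsilon$ of one proportional to $e^{\langle\theta,f\rangle}$ with $\|\theta\|_1\le(M/\varepsilon)^{220}$.*

### C. From one block to many

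A block that receives more than $J$ samples can still reveal its entropy. We randomize the block probabilities so that moments of orders $J+1,\dots,L$ cancel, where $L\asymp\ln B$. This is the moment matching method of [20], [21], [5], applied to the incomplete polynomials of Lorentz [22].

**Lemma 3.** *There is an absolute constant $B_0$ such that the following holds. Let $B\ge B_0$ and $1\le J\le\ln B$. Suppose that priors $\pi_\pm$ on $\mathcal E(V_0)$ satisfy*
$$\mathrm{TV}\big(\pi_+^{(J)},\pi_-^{(J)}\big)\le\frac1{8B},\qquad\int H\,d\pi_+-\int H\,d\pi_-\ge\frac{\ln S_0}{40}.$$
*Then for $n\ge BJ$, the minimax risk over $\mathcal F_B(V_0)$ is*
$$\gtrsim\left(\frac{BJ^2\ln S_0}{n\ln B}\right)^2.$$

With $J=1$ and $S_0=2$, this gives the familiar error $S/(n\ln S)$. Lemma 2 spends only $O(J)$ parameters per block, while the error above grows as $J^2$. When $J\asymp\ln B$, the logarithm in the denominator cancels.

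### D. From integer features to binary variables

Part (c) of Lemma 2 lets us round each feature to $O(\ln m)$ bits. Storing those bits separately would waste the very logarithm that we seek. Instead we represent an integer by a number of lines through a point of a finite plane. The idea comes from codes with many disjoint recovery sets [23].

**Lemma 4.** *Let $q$ be prime, let $\tau_1,\dots,\tau_r:\mathcal X\to\{0,\dots,q-1\}$, and let $V_0=\operatorname{span}(1,\tau_1,\dots,\tau_r)$. Suppose that $k,g\ge2$ are integers and*
$$m\ge(k-1)g+|\mathcal X|+(2r+1)q^2.$$
*Put $B=g^{k-1}q^2-1$, and let $U$ be uniform on one more copy of $\mathcal X$. Then there is an injection of the alphabet of $\mathcal F_B(V_0)$ into $\{0,1\}^m$ that carries $\mathcal F_B(V_0)$ into $\mathcal E(V_{m,k})$.*

## V. Proofs of the upper bounds

### A. Bounding the likelihood ratio

**Lemma 5.** *For $V\in\mathcal V_{S,d}$, positive $P\in\mathcal E(V)$, and $u\ge0$,*
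$$\mathbb P\big(W>340\,d\ln(eS/d)+66u\big)\le2e^{-u}.$$

*Proof.* Put $\lambda_i=np_i$ and $\psi(x)=e^x-1-x$. For every real vector $h$,
$$\mathbb Ee^{\langle X,h\rangle}=\Big(\sum_ip_ie^{h_i}\Big)^n\le\exp\sum_i\lambda_i(e^{h_i}-1).\tag{2}$$
It suffices to consider positive $Q$. Then $v=\ln(Q/P)$ lies in $V$, and the log-likelihood ratio of $Q$ is
$$\sum_i\big[X_iv_i-\lambda_i(e^{v_i}-1)\big].\tag{3}$$

Let $T=\{i:v_i<-2\}$. Since $V$ contains the constants, these sets form a class of VC dimension at most $d+1$. By Sauer's lemma [11, Ch. 4], their number $N$ satisfies $\ln N\le2d\ln(eS/d)$. Fix one such $T$ and put $z=\ln N+u$.

The terms of (3) with $i\in T$ sum to at most $Y=\sum_{i\in T}(\lambda_i-2X_i)$. By (2), $\mathbb Ee^{Y/2}\le1$. Hence $Y\le2z$ outside an event of probability $e^{-z}$.

The function $\psi(x)/x^2$ is increasing, and $\psi(-2)>\psi(2)/4$. Thus $\psi(x)\ge\psi(|x|)/4$ for $x\ge-2$. The other terms of (3) therefore sum to at most $\Xi(v)-\Psi(v)/4$, where
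$$\Xi(v)=\sum_{i\notin T}(X_i-\lambda_i)v_i,\qquad\Psi(v)=\sum_{i\notin T}\lambda_i\psi(|v_i|).$$

Put $r=256(z+(d+1)\ln5)$. In the restriction of $V$ to $T^c$, the set $K=\{\Psi\le r\}$ is the unit ball of a norm. It has a $\frac12$-net in that norm with at most $5^{d+1}$ points, and $\sup_K\Xi$ is at most twice the maximum over the net.

For $v\in K$ and $0\le s\le1$, (2) and the inequality $\psi(sx)\le s^2\psi(|x|)$ give $\mathbb Ee^{s\Xi(v)}\le e^{s^2r}$. Taking $s=1/16$ yields $\mathbb P(\Xi(v)>r/8)\le e^{-r/256}$. Hence $\Xi\le r/4$ on $K$ outside an event of probability $e^{-z}$. If $v\notin K$, then $rv/\Psi(v)\in K$ by convexity, and so $\Xi(v)\le\Psi(v)/4$. In both cases $\Xi(v)-\Psi(v)/4\le r/4$.

A union bound over $T$ gives $W\le2z+r/4$ with probability at least $1-2e^{-u}$, which implies the claim. ∎

### B. Bounding the risk

Lemmas 1 and 5 prove the first part of Theorem 2.

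For the second part we use the method of types. The fit $\hat P$ is determined by $d$ counts, so it takes at most $(n+1)^d$ values. Grouping the samples by this value gives
$$\mathbb Ee^W\le\sum_{z_1,\dots,z_n}\ \max_{Q\in\mathcal E(V)}\prod_jQ(z_j)\le(n+1)^d.$$
Thus $\mathbb EW^2\lesssim d^2\ln^2(n+1)$, which suffices when $n\le d^2$. When $n>d^2$, the first part bounds the risk by $O((\ln S)^2/n)$.

The space $V_{m,k}$ is spanned by monomials with values in $\{0,1\}$, and $S=2^m$. This proves the upper bound in Theorem 1. ∎

## VI. Proofs of the lower bounds

### A. The variance term

Suppose that a model contains $(1-\eta)\delta_z+\eta U_A$ for all $\eta\in[0,1]$, where $U_A$ is uniform on a set $A$ with $z\notin A$. On $[1/4,1/3]$, the derivative of the entropy in $\eta$ is at least $\ln(2|A|)$.

Compare $\eta=1/4$ with $\eta=1/4+1/(12\sqrt n)$. The relative entropy of the second $n$-sample law with respect to the first is at most $1/27$, so their total variation distance is below $1/4$. Lemma 6 in Appendix A gives
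$$R^*\gtrsim\frac{\ln^2(2|A|)}{n}.\tag{4}$$

If $V$ contains the indicator of a symbol, (4) applies with $|A|=S-1$. It gives $R^*\gtrsim(\ln S)^2/n$.

For $V_{m,k}$ with $k\ge2$, take $z=0$ and $A=\{x:x_1=1\}$. The required mixtures are limits, as $\beta\to\infty$, of distributions proportional to $\exp\big(cx_1-\beta(1-x_1)\sum_{i\ge2}x_i\big)$. Hence $R^*(V_{m,k},n)\gtrsim m^2/n$.

These bounds prove Theorem 3 when $d$ is bounded, and the lower bound of Theorem 1 when $m$ is bounded. From now on $d$ exceeds a large absolute constant, and $m$ exceeds a large constant depending on $k$.

### B. Lower bound for the MLE

Let $B=\lfloor d/3\rfloor$ and $S_0=\lfloor(S-1)/B\rfloor\ge\max(3,S/d)$. Let $V_0$ consist of the quadratic polynomials on $\{1,\dots,S_0\}$. Then $\mathcal E(V_0)$ contains the uniform distribution and every point mass.

Let $P\in\mathcal F_B(V_0)$ spread probability $1/n$ uniformly over each block. In every block with exactly one observation, move that block's probability to the observed symbol. Each such move multiplies the likelihood by $S_0$. Consequently
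$$\mathbb EW\ge B(1-1/n)^{n-1}\ln S_0\gtrsim d\ln(eS/d).$$
Lemma 1 and (4) now prove the first part of Theorem 3. ∎

### C. Minimax lower bound for log-linear models

Put $\kappa=S/d$.

If $\kappa<e^{64}$, take $S_0=2$, $V_0=\mathbb R^2$, $J=1$ and $B=\lfloor d/3\rfloor$. Let $\pi_+$ select the uniform distribution, and let $\pi_-$ select one of the two point masses with equal probabilities. Lemma 3 gives a risk of order at least $(d/(n\ln d))^2$, as required.

If $\kappa\ge e^{64}$, apply Lemma 2 with
$$M=\lceil\kappa^{1/8}\rceil,\qquad J=\Big\lfloor\frac{\ln\min(\kappa,d)}{64}\Big\rfloor,$$
and take $B=\lfloor d/(6J)\rfloor$. Here $M\ge e^{8J}$ and $S_0\le256\kappa^{7/8}\le\kappa$, so the blocks occupy fewer than $S$ symbols. Also $1\le J\le\ln B$ and $d\lesssim BJ\le d\le n$. By Lemma 3, the square root of the minimax risk is
$$\gtrsim\frac{d\ln\kappa}{n}\cdot\frac{\ln\min(\kappa,d)}{\ln d}\ \ge\ \frac{d\ln^2\kappa}{n\ln S}.$$

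Both constructions are independent of $n$ and use at most $5d/6$ parameters. We may therefore add the indicator of one symbol to $V$ and obtain (4) in the same model. This proves the second part of Theorem 3. ∎

### D. Minimax lower bound for interaction models

Apply Lemma 2 with
$$M=\lfloor m^{1/8}\rfloor,\qquad J=\lfloor\tfrac18\ln M\rfloor,\qquad\varepsilon=m^{-k-1}.$$
Then $J\asymp\ln S_0\asymp\ln m$ and $S_0\le m/3$.

*Rounding the features.* Let $N=\lceil(M/\varepsilon)^{220}/\varepsilon\rceil$ and $\tilde f_i=\lfloor Nf_i\rfloor/N$. Write each integer $N\tilde f_i+N\in[0,2N]$ in base $\lceil m^{1/3}\rceil$. This takes $O_k(1)$ digits. Let $\tau_1,\dots,\tau_r$ be all the digit functions, so that $J\le r\lesssim_kJ$. The space $\tilde V_0=\operatorname{span}(1,\tau_1,\dots,\tau_r)$ contains every $\tilde f_i$.

*Rounding the priors.* For $\theta$ as in Lemma 2(c), replacing $f$ by $\tilde f$ changes $\langle\theta,f\rangle$ by at most $\varepsilon$. It therefore changes the normalized distribution by at most $2\varepsilon$ in total variation.

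Send each $Q$ to a nearest point $\tilde Q$ of a fixed finite $\varepsilon$-net of $\mathcal E(\tilde V_0)$, and let $\tilde\pi_\pm$ be the resulting priors. Under either prior, $\mathbb E\,\mathrm{TV}(Q,\tilde Q)\le5\varepsilon$. Hence
$$\mathrm{TV}\big(\tilde\pi_+^{(J)},\tilde\pi_-^{(J)}\big)\le10J\varepsilon.$$
Fano's inequality, applied to a maximal coupling, gives $|H(Q)-H(\tilde Q)|\le\mathrm{TV}(Q,\tilde Q)\ln S_0+\ln2$. For large $m$, the gap between the mean entropies is thus still at least $\frac1{40}\ln S_0$.

*Embedding.* Let $g=\lfloor m/(3k)\rfloor$. By Bertrand's postulate, there is a prime $q$ with
$$\tfrac16\sqrt{m/r}\le q\le\tfrac13\sqrt{m/r}.$$
For large $m$ we have $q\ge\lceil m^{1/3}\rceil$. Each of the three terms in the hypothesis of Lemma 4 is at most $m/3$. So $\mathcal E(V_{m,k})$ contains a relabeled copy of $\mathcal F_B(\tilde V_0)$ with
$$B=g^{k-1}q^2-1\asymp_k\frac{m^k}{J}.$$

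We have $BJ\le(m/k)^k\le d\le n$. For large $m$, also $J\le\ln B$ and $10J\varepsilon\le1/(8B)$. Lemma 3 yields
$$R^*(V_{m,k},n)\gtrsim\left(\frac{BJ^2\ln S_0}{n\ln B}\right)^2\asymp_k\left(\frac{m^k\ln m}{n}\right)^2.$$
Together with Section VI-A, this completes the proof of Theorem 1. ∎

## Appendix A. Auxiliary lemmas

**Lemma 6** (Two fuzzy hypotheses [24, Thm. 2.15]). *Let $\Pi_\pm$ be priors on a model with $\mathrm{TV}(\Pi_+^{(n)},\Pi_-^{(n)})\le1/4$. Suppose that $\Pi_+(H\ge c+s)\ge7/8$ and $\Pi_-(H\le c-s)\ge7/8$, where $s>0$. Then the minimax risk over the model is at least $s^2/4$.*

**Lemma 7.** *Let $1\le J<L$ be integers, let $A>0$, and put $a_0=AJ^2/(64L^2)$. There are random variables $a\in[a_0,A]$ and $\zeta\in\{-1,1\}$ such that*
$$\mathbb E[\zeta a^j]=0\quad(J<j\le L),\qquad\mathbb E[\zeta a]\ge\tfrac13\mathbb Ea,\qquad\mathbb Ea^2\le3a_0^2.$$

## Appendix B. Proofs of main lemmas

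### A. Proof of Lemma 2

Let $\mathcal T=\{1/M,2/M,\dots,1\}$, $\mathcal Y=\{-M^6,\dots,M^6-1\}$ and $\mathcal X=\mathcal T\times\mathcal Y$. For $x=(t,y)$, let $z(x)$ be the lexicographic rank of $x$ divided by $S_0$. Then $z$ is injective and $z(x)\in(t-1/M,t]$. With $\bar y=y/M^6$, the $5J-1$ features are
$$t^j\ (1\le j\le2J-2),\qquad\bar yt^j\ (0\le j<J),\qquad\bar y^2,\qquad z^j\ (1\le j\le2J).$$

**Step 1: regression distributions.** For $w\in\mathbb R^J$, put $h_w(t)=\sum_{j=0}^{J-1}w_jt^j$ and
$$Q_{w,\sigma}(t,y)=\frac1{C_{w,\sigma}}\exp\left(-\frac{(y-h_w(t))^2}{2\sigma^2}\right),$$
where $C_{w,\sigma}$ is the normalizing constant. This distribution lies in $\mathcal E(V_0)$. Let $Q'_{w,\sigma}$ be the law of $(t,\lfloor h_w(t)+\sigma\xi\rfloor)$, where $t$ is uniform on $\mathcal T$ and $\xi$ is an independent standard normal variable.

Assume that $\|w\|_1\le M^6/2$ and $M\le\sigma\le2M^2$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For every real $c$,
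$$\sum_{y\in\mathbb Z}\left|\phi_\sigma(y-c)-\int_y^{y+1}\phi_\sigma(u-c)\,du\right|\le\int|\phi_\sigma'|\le\frac1M.$$
If $|c|\le M^6/2$, Chebyshev's inequality gives $\mathbb P(\lfloor c+\sigma\xi\rfloor\notin\mathcal Y)\le1/M$. So for each $t$, the sequence $\phi_\sigma(y-h_w(t))\mathbf 1\{y\in\mathcal Y\}$ is within $2/M$ in $\ell_1$ of the conditional law under $Q'_{w,\sigma}$. It follows that
$$\left|\frac{C_{w,\sigma}}{M\sigma\sqrt{2\pi}}-1\right|\le\frac2M,\qquad\mathrm{TV}(Q_{w,\sigma},Q'_{w,\sigma})\le\frac2M,\qquad\sum_yQ_{w,\sigma}(t,y)\le\frac2M.\tag{5}$$

Shannon entropy lies between the Rényi entropies of orders $\infty$ and $1/2$. Thus
$$\ln C_{w,\sigma}\le H(Q_{w,\sigma})\le2\ln C_{w,\sqrt2\sigma}-\ln C_{w,\sigma}.$$
For $\sigma\in\{M,M^2\}$, (5) then gives
$$0\le H(Q_{w,\sigma})-\ln(M\sigma)\le3.\tag{6}$$

**Step 2: approximate matching.** Draw $w$ from $N(0,M^{10}I)$ conditioned on $\|w\|_1\le M^6/2$. Let $\mu_+$ be the law of $Q_{w,M^2}$ and $\mu_-$ the law of $Q_{w,M}$. We claim that
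$$\mathrm{TV}\big(\mu_+^{(J)},\mu_-^{(J)}\big)\le12^J/M.\tag{7}$$

Replacing $Q$ by $Q'$ changes each of the two laws by at most $2J/M$. Removing the conditioning on $w$ then changes each by at most $2J/M$, by Markov's inequality.

After these replacements, the design points $t_1,\dots,t_J$ are independent and uniform. Let $\Phi$ be their Vandermonde matrix, with rows $(1,t_j,\dots,t_j^{J-1})$. Given the design, the responses before rounding are centered Gaussian vectors with covariances
$$\Sigma=M^{10}\Phi\Phi^{\mathsf T}+M^2I\qquad\text{and}\qquad\Sigma+(M^4-M^2)I.$$
The second law is a mixture of shifts of the first. By convexity, its relative entropy with respect to the first is at most
$$\tfrac12M^4\operatorname{tr}\Sigma^{-1}\le\tfrac12M^{-6}\|\Phi^{-1}\|_F^2.$$
If $\|\Phi^{-1}\|_F\le M^2$, Pinsker's inequality bounds the total variation distance by $1/M$. Rounding cannot increase it.

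Two design points coincide with probability at most $J^2/M$. Otherwise, the columns of $\Phi^{-1}$ are the coefficient vectors of the Lagrange polynomials, so
$$\|\Phi^{-1}\|_F^{1/2}\le2^{(J-1)/2}\sum_j\prod_{l\ne j}|t_j-t_l|^{-1/2}.$$
Given $t_j$, the variables $|t_j-t_l|^{-1/2}\mathbf 1\{t_l\ne t_j\}$ are independent and have means at most $4$. Markov's inequality shows that $\Phi$ is singular or $\|\Phi^{-1}\|_F>M^2$ with probability at most $(J^2+J6^{J-1})/M$. Since $8J+1+J^2+J6^{J-1}\le12^J$, (7) follows.

**Step 3: sparse distributions.** Let $Q$ have a support $F$ with $|F|\le J$. Let $\ell$ be the polynomial of degree less than $|F|$ with $\ell(z(x))=\ln Q(x)$ on $F$. As $\beta\to\infty$,
$$\exp\Big(\ell(z)-\beta\prod_{x\in F}(z-z(x))^2\Big)\longrightarrow Q.\tag{8}$$
Hence $Q\in\mathcal E(V_0)$.

**Step 4: exact matching.** For $\mathbf x=(x_1,\dots,x_J)\in\mathcal X^J$ and nonempty $I\subset\{1,\dots,J\}$, let $U_{\mathbf x,I}$ be the empirical distribution of $(x_j)_{j\in I}$. By inclusion and exclusion, the symmetrization of $\delta_{x_1}\otimes\dots\otimes\delta_{x_J}$ equals
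$$\sum_Ic_I\,U_{\mathbf x,I}^{\otimes J},\qquad\text{where }c_I=(-1)^{J-|I|}\frac{|I|^J}{J!}\ \text{ and }\ \sum_I|c_I|\le(2e)^J.$$

The signed measure $\Delta=\mu_+^{(J)}-\mu_-^{(J)}$ is symmetric. Therefore $\Delta=\int Q^{\otimes J}d\rho(Q)$, where
$$\rho=\sum_{\mathbf x}\Delta(\mathbf x)\sum_Ic_I\,\delta_{U_{\mathbf x,I}}.\tag{9}$$
By Step 3, $\rho$ is supported on $\mathcal E(V_0)$. Its total mass is zero, so its positive and negative parts $\rho_\pm$ have a common mass $u$. By (7), $u\le(24e)^J/M\le1/45$. Define
$$\pi_+=\frac{\mu_++\rho_-}{1+u},\qquad\pi_-=\frac{\mu_-+\rho_+}{1+u}.$$

These priors satisfy (a). Since $\ln M\ge8$ and $\ln S_0\le8\ln M$, (6) shows that the gap between their mean entropies is at least
$$\frac{\ln M-3-u\ln S_0}{1+u}\ge0.4\ln M\ge\frac{\ln S_0}{20}.$$
This is (b).

**Step 5: size of the parameters.** The regression distributions in $\mu_\pm$ have $\|\theta\|_1\le2M^{10}$. For the sparse distributions, put
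$$\Gamma(\mathbf x)=\min_{x\in\mathcal X}\ \prod_{j:\,x_j\ne x}|z(x)-z(x_j)|.$$
All factors are at most one, so each subproduct is also at least $\Gamma=\Gamma(\mathbf x)$.

Apply (8) to $U_{\mathbf x,I}$. By Lagrange's formula, the coefficients of $\ell$ have $\ell_1$ norm at most $J^22^J/\Gamma\le M/\Gamma$. The product in (8) has coefficient norm at most $4^J\le M$, and it is at least $\Gamma^2$ outside $F$.

Take $\beta=2M/(\varepsilon\Gamma^3)$. Outside $F$, the exponent in (8) is then at most $-M/\varepsilon\le\ln(\varepsilon/S_0)$. After normalization, we obtain a distribution within $\varepsilon$ of $U_{\mathbf x,I}$ with $\|\theta\|_1\le3M^2/(\varepsilon\Gamma^3)$. This is at most $(M/\varepsilon)^{220}$ whenever
$$\Gamma(\mathbf x)\ge(\varepsilon/M^9)^8.\tag{10}$$

It remains to bound the contribution to (9) of the $\mathbf x$ that violate (10). Fix $x$ and draw $x_j$ from a regression distribution. Separate the at most three values of $t$ equal or adjacent to that of $x$, and use the last bound in (5). This gives
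$$\mathbb E\max\{|z(x)-z(x_j)|,1/S_0\}^{-1/8}\le\frac6MS_0^{1/8}+\frac4M\sum_{s=1}^M(s/M)^{-1/8}\le11.$$
Hence $\mathbb E\,\Gamma^{-1/8}\le S_011^J$ under both $\mu_+^{(J)}$ and $\mu_-^{(J)}$.

Since $|\Delta|\le\mu_+^{(J)}+\mu_-^{(J)}$, the terms of (9) that violate (10) have total absolute weight at most
$$2(2e)^JS_011^J\varepsilon/M^9\le\varepsilon.$$
This proves (c). ∎

### B. Proof of Lemma 3

Apply Lemma 7 with $L=\lceil2\ln B\rceil$ and $A=L/(2e^2)$. Then $a_0\asymp J^2/\ln B$ and $a_0\le J$.

Draw independent copies $(a_b,\zeta_b)$ of $(a,\zeta)$. Under hypothesis $+$, draw $Q_b$ from $\pi_{\zeta_b}$. Under hypothesis $-$, draw it from $\pi_{-\zeta_b}$. Different blocks are independent. Set
$$\Lambda=\sum_ba_b,\qquad P'=\sum_b\frac{a_b}{\Lambda}Q_b,\qquad\eta=\frac{Ba_0}{4n}\le1,\qquad P=(1-\eta)U+\eta P'.$$
This defines priors $\Pi_\pm$ on $\mathcal F_B(V_0)$.

**The observations are close.** First suppose that block $b$ supplies a $\mathrm{Poisson}(a_b)$ number of samples from $Q_b$. On sequences of length $j$, the two laws of a block's data differ by
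$$\mathbb E\left[\zeta e^{-a}\frac{a^j}{j!}\right]\big(\pi_+^{(j)}-\pi_-^{(j)}\big).$$
The lengths $j\le J$ contribute at most $1/(8B)$ to the total variation distance. For $j>J$, expand $e^{-a}$ and use the vanishing moments. These lengths contribute at most
$$\sum_{j+l>L}\frac{A^{j+l}}{j!\,l!}=\sum_{r>L}\frac{(2A)^r}{r!}\le\sum_{r>L}e^{-r}\le B^{-2}.$$
Over all blocks, the distance is at most $1/8+1/B$.

Now pool and shuffle these samples. Given the parameters, they form a $\mathrm{Poisson}(\Lambda)$ number of independent draws from $P'$. Toss $n$ coins of bias $\eta$. On heads, output the next pooled sample. On tails, output a fresh sample from $U$.

This procedure does not use the unknown parameters, and it simulates $P^{\otimes n}$ unless the pool runs out. Since $\Lambda\ge Ba_0=4n\eta$, Chebyshev's inequality bounds the probability of running out by $8/(Ba_0)$. Thus, for large $B_0$,
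$$\mathrm{TV}\big(\Pi_+^{(n)},\Pi_-^{(n)}\big)\le\frac18+\frac1B+\frac{16}{Ba_0}\le\frac14.$$

**The entropies are separated.** The difference $H(P)-\eta H(P')$ is a constant, the same under both hypotheses. Put $r_b=a_b/a_0\in[1,64L^2]$ and $Y_b=r_b(H(Q_b)-\ln r_b)$. With bars denoting averages over blocks,
$$H(P')=\ln(B\bar r)+\bar Y/\bar r.$$

We have $\mathbb Er_b^2\le3$ and $\mathbb EY_b^2\le3K^2$, where $K=\ln S_0+\ln(64L^2)$. Define
$$h_\pm=\ln(B\,\mathbb Er_b)+\frac{\mathbb E_\pm Y_b}{\mathbb Er_b}.$$
Since $\bar r\ge1$, the moment bounds give $\mathbb E_\pm|H(P')-h_\pm|\lesssim K/\sqrt B$. The law of $r_b$ is the same under both hypotheses, so
$$h_+-h_-=\frac{\mathbb E[\zeta a]}{\mathbb Ea}\left(\int H\,d\pi_+-\int H\,d\pi_-\right)\ge\frac{\ln S_0}{120}.$$

As $B\to\infty$, the ratio $K/(\sqrt B\ln S_0)$ tends to zero uniformly in $S_0\ge2$. For large $B_0$, therefore, $|H(P')-h_\pm|\le(\ln S_0)/480$ with probability at least $7/8$. Lemma 6 applies with
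$$s=\frac{\eta\ln S_0}{480}\asymp\frac{BJ^2\ln S_0}{n\ln B}.\qquad∎$$

### C. Proof of Lemma 4

Label the $B+1$ copies of $\mathcal X$ by the pairs $(s,p)\in\{1,\dots,g\}^{k-1}\times\mathbb F_q^2$. The plane $\mathbb F_q^2$ has $q^2$ nonvertical lines $\ell$, with slopes $\operatorname{sl}(\ell)\in\{0,\dots,q-1\}$. Encode the symbol $(s,p,x)$ by the following bits.

- Each of $s_1,\dots,s_{k-1}$, $p$ and $x$ has its own group of indicator bits, exactly one of which equals one. Denote the last two groups by $(\alpha_{p'})$ and $(\gamma_{x'})$.
- For each $i\le r$ and each line $\ell$, the bit $u_{i,\ell}$ equals one if and only if $p\in\ell$ and $\operatorname{sl}(\ell)\le\tau_i(x)$.
- For each $i\le r$ and each point $p'$, the bit $v_{i,p'}$ equals one if and only if $p'$ lies on a line with $u_{i,\ell}=1$.

This uses $(k-1)g+|\mathcal X|+(2r+1)q^2$ bits. Set the unused bits to zero, and call the set of codewords $\mathcal C$.

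**The features have degree at most $k$.** For each $i$, exactly $\tau_i(x)+1$ lines are selected, and any two of them meet only at $p$. On $\mathcal C$, therefore,
$$\tau_i(x)\mathbf 1\{p=p'\}=\sum_{\ell\ni p'}u_{i,\ell}-v_{i,p'},\qquad\mathbf 1\{p=p'\}=\alpha_{p'}.$$
Both right sides are linear in the bits, and $\mathbf 1\{s=s'\}$ is a monomial of degree $k-1$. So every function that lies in $V_0$ on each copy of $\mathcal X$ is the restriction to $\mathcal C$ of a member of $V_{m,k}$.

**A quadratic penalty enforces the code.** Let $E_1$ be the sum of the unused bits, plus the sum over all indicator groups of $(\text{group total}-1)^2$. When $E_1=0$, the linear forms
$$A_\ell=\sum_{p'\in\ell}\alpha_{p'},\qquad G_{i,\ell}=\sum_{x':\,\tau_i(x')\ge\operatorname{sl}(\ell)}\gamma_{x'}$$
take values in $\{0,1\}$. Define
$$\begin{aligned}E_2={}&\sum_{i,\ell}\big[A_\ell G_{i,\ell}-2(A_\ell+G_{i,\ell})u_{i,\ell}+3u_{i,\ell}\big]+\sum_{i,\ell}\sum_{p'\in\ell}u_{i,\ell}(1-v_{i,p'})\\&+\sum_i\Big(1+(q-1)\sum_\ell u_{i,\ell}-\sum_{p'}v_{i,p'}\Big)^2.\end{aligned}$$

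On $\{E_1=0\}$, every summand is nonnegative. The first sum is the standard quadratic penalty for a product. It vanishes exactly when $u_{i,\ell}=A_\ell G_{i,\ell}$ for all $i,\ell$. The second sum forces $v_{i,p'}=1$ on the selected lines. A union of $j\ge1$ lines through one point has $1+(q-1)j$ points, so the third sum then forces $v_{i,p'}=0$ elsewhere.

Consequently, for $K>\max|E_2|$, the quadratic $E=KE_1+E_2$ vanishes on $\mathcal C$ and is positive on the rest of the cube.

Let $P\in\mathcal F_B(V_0)$ be positive on its alphabet, and choose $h\in V_{m,k}$ that equals $\ln P$ on $\mathcal C$. As $\beta\to\infty$, the distributions proportional to $e^{h-\beta E}$ converge to the encoded copy of $P$. Such $P$ are dense in $\mathcal F_B(V_0)$, and $\mathcal E(V_{m,k})$ is closed. ∎

## Appendix C. Proofs of auxiliary lemmas

### Proof of Lemma 7

Put $b=4a_0$, so that $\sqrt{b/A}=J/(4L)\le1/4$. By the extremal property of Chebyshev polynomials, every polynomial $h$ of degree at most $L$ satisfies
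$$|h(a_0)|\le\left(\frac{1+J/(4L)}{1-J/(4L)}\right)^L\sup_{[b,A]}|h|\le2^J\sup_{[b,A]}|h|.$$

Let $p(a)=a^{J+1}h(a)$ have degree at most $L$, and suppose that $|p(a)|\le a^2/b$ on $[b,A]$. Then $|h|\le b^{-J}$ there, and so
$$|p(a_0)|\le a_0(2a_0/b)^J\le a_0/2.$$

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[b,A]$ with
$$\int a^j\,d\nu=a_0^j\quad(J<j\le L),\qquad\int\frac{a^2}{b}\,d|\nu|\le\frac{a_0}2.$$
In particular, $\int a\,d|\nu|\le a_0/2$ and $\int a^2\,d|\nu|\le2a_0^2$.

Let $\omega=\delta_{a_0}-\nu$. Draw $a$ from $|\omega|$ divided by its total mass, which is at least one, and set $\zeta=(d\omega/d|\omega|)(a)$. The moments of orders $J+1,\dots,L$ vanish, and $\mathbb Ea^2\le3a_0^2$. Finally,
$$\frac{\mathbb E[\zeta a]}{\mathbb Ea}\ge\frac{a_0-a_0/2}{a_0+a_0/2}=\frac13.\qquad∎$$
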